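\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\journal{arXiv}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\se}{\mathsf{e}}
\newcommand{\sff}{\mathsf{f}}
\newcommand{\sm}{\mathsf{m}}
\newcommand{\sr}{\mathsf{r}}
\newcommand{\od}{\omega_\delta}

\begin{document}

\begin{frontmatter}
\title{Calcium dynamics with discrete stochastic channels: a sharp criterion for the ODE-flux interface condition and a derivation of local control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Three-dimensional models of neuronal calcium describe the channels of the endoplasmic reticulum (ER) by ordinary differential equations driven by the macroscopic concentration. We compare this ODE-flux condition with a model in which $N$ channels occupy patches of radius $a$ and switch at random according to the concentration on their own patches. The channels are evenly distributed above a length $\delta\ge a$ and placed arbitrarily below it. Time is restricted to a fixed interval, and each channel is initially open with positive probability. If the ER side of the membrane starts with the higher concentration, we prove that the mean $L^1$ error of the ODE-flux model is bounded above and below by multiples of an explicit crowding index, up to $O(\delta\log(1/\delta))$. As $\delta\to0$, the model is therefore valid if and only if this index tends to zero. If $Na$ is bounded below and $\delta\log^2N\to0$, we prove that a local-control model is valid however tightly the channels cluster. Along subsequences the limit then obeys a deterministic interface law that is local in space and causal in time. Tight clusters are handled by a screening estimate obtained from a random walk among random traps.
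\end{abstract}
\end{frontmatter}

\section{Introduction}\label{intro}

Calcium leaves the endoplasmic reticulum (ER) of a neuron through ryanodine receptors (RyR), which are themselves opened by calcium. This feedback produces calcium waves. In spatially resolved models \cite{BQ,GQ} the receptors are replaced by a continuous density, and their open probability solves an ODE system at each point of the ER membrane. Guan and Queisser \cite{GQ} proved that the resulting ODE-flux interface problem is well posed, and they estimated the error of a finite element scheme for it. The present paper concerns the error of the model itself. Real receptors are small, random and often clustered, and each responds to the concentration at its own location. We ask when the ODE system describes such a population, and what should be used when it does not.

Let $\Omega_e\Subset\Omega\subset\mathbb{R}^3$ be smooth bounded domains, the ER and the cell. The cytosol $\Omega_c=\Omega\setminus\overline{\Omega}_e$ is assumed connected, and $\Upsilon=\partial\Omega_e$ is the ER membrane. The unknown $w=(u,b,v)$ consists of cytosolic calcium, free buffer and ER calcium. Given a channel permeability $k(t,x)\ge0$ on $\Upsilon$, the equations of \cite{GQ} for $0<t\le T$ are
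\begin{equation}\label{pde}
\left\{
\begin{aligned}
&\partial_tu-D_c\Delta u=f(b,u),\quad \partial_tb-D_b\Delta b=f(b,u)&&\text{in }\Omega_c,\\
&\partial_tv-D_e\Delta v=0&&\text{in }\Omega_e,\\
&D_c\partial_nu=-D_e\partial_nv=k\,(v-u)+g(u,v)&&\text{on }\Upsilon,\\
&D_c\partial_nu=g_c(u)\ \text{ on }\partial\Omega,\qquad \partial_nb=0&&\text{on }\partial\Omega_c.
\end{aligned}\right.
\end{equation}
Each normal points out of the domain of the function concerned. Buffering, leaks and pumps are given by
\begin{gather*}
f=K_b^-(b^0-b)-K_b^+bu,\qquad g=C_3^e(v-u)-\frac{C_2^eu}{(K_s+u)\phi_m(v)},\\
g_c=C_3^c(c_o-u)-\frac{C_2^cu}{K_n+u}-\frac{C_1^cu^2}{K_p^2+u^2}.
\end{gather*}
All constants are positive, and $\phi_m$ is Lipschitz with a positive lower bound. The initial data $w_0=(u_0,b_0,v_0)$ are called admissible if they are $C^2$ up to the boundary with norms at most a fixed $M_0$, and if $u_0,v_0\ge0$ and $0\le b_0\le b^0$. Only such data are considered.

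A channel has a finite set of states $\Sigma$, permeabilities $\kappa_s\in[0,\kappa^*]$, locally Lipschitz transition rates $r_{ss'}:[0,\infty)\to[0,\infty)$ and an initial distribution $q^0$. The \emph{mean-field model} is \eqref{pde} with
\begin{equation}\label{mf}
k=\sum_s\kappa_sq_s,\qquad \partial_tq_s=\sum_{s'\ne s}\big(r_{s's}(u)q_{s'}-r_{ss'}(u)q_s\big),\qquad q(0,x)=q^0.
\end{equation}
The model of \cite{GQ} is the case of the RyR scheme of Keizer and Levine \cite{KL},
\begin{equation}\label{ryr}
C_1\underset{k_a^-}{\overset{k_a^+u^4}{\rightleftharpoons}}O_1,\qquad
O_1\underset{k_b^-}{\overset{k_b^+u^3}{\rightleftharpoons}}O_2,\qquad
O_1\underset{k_c^-}{\overset{k_c^+}{\rightleftharpoons}}C_2,
\end{equation}
with $\kappa_{O_1}=\kappa_{O_2}=C_1^e>0$ and $\kappa_{C_1}=\kappa_{C_2}=0$.

Now place $N\ge2$ channels at points $x_1,\dots,x_N\in\Upsilon$, and put
\[
h^2=|\Upsilon|/N,\qquad B_i=\Upsilon\cap B(x_i,a),\qquad \mu_i=h^2|B_i|^{-1}\one_{B_i},\qquad \gamma=h^2/a .
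\]
The \emph{resolved model} is \eqref{pde} with
\begin{equation}\label{res}
k=\sum_i\kappa_{X_i(t)}\mu_i,\qquad X_i:s\to s'\text{ at rate }r_{ss'}(z_i),\qquad z_i=\frac1{|B_i|}\int_{B_i}u .
\end{equation}
The states $X_i(0)$ are independent with law $q^0$. Thus the two models use the same kinetics and the same permeability per channel. The patches $B_i$ may overlap.

Let $a\le\delta\le1$. We call the arrangement \emph{$\delta$-uniform} if $\Upsilon$ has a partition into measurable sets $V_i\subset B(x_i,\delta)$ of area $h^2$. This expresses the constant channel density that \eqref{mf} presupposes, and it permits any clustering below the length $\delta$. We define the local potentials and the \emph{crowding index} by
\begin{equation}\label{beta}
U_i=\sum_{l:\,|x_l-x_i|\le\delta}\frac{h^2}{a+|x_i-x_l|},\qquad \beta=\frac1N\sum_{i=1}^N\min(1,U_i).
\end{equation}
The sum includes $l=i$. If $w$ solves the resolved model, the error of a deterministic prediction $\bar w$ is
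\[
\cE(\bar w)=\E\int_0^T\|w(t)-\bar w(t)\|_{L^1}\,dt .
\]
Several results require that a channel can be open initially:
\begin{equation}\label{open}
\kappa_{s_0}>0\ \text{ and }\ q^0_{s_0}>0\quad\text{for some }s_0\in\Sigma.
\end{equation}

Laws of large numbers for channels coupled to a field were proved by Austin \cite{Austin} for a one-dimensional cable, by Riedler, Thieullen and Wainrib \cite{RTW} in an abstract setting applied to compartmental models, and by Fan, McGinnis and Mori \cite{FMM} for a compartmental model, with error estimates. Barbet, MacLaurin and Silverstein \cite{BMS} treat large deviations for well-mixed calcium. In the channel models of these papers the limit is of mean-field type. For prescribed permeabilities, it is classical that small holes or patches act through capacity \cite{MK,CM} and that Dirichlet problems with arbitrary holes have subsequential limits \cite{DMM}. See \cite{PL} for partially reactive patches and \cite{Lawley} for gating at rates independent of the concentration.

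In biophysics, the objection to gating by a common concentration goes back at least to the domain model of Sherman, Keizer and Rinzel \cite{SKR} and to the local-control theory of Stern \cite{Stern}; see also \cite{TF,Rudiger}. Markov chains for channels that interact instantaneously through local calcium were developed in \cite{Hinch,NMS}. The idea of our replacement model is theirs. In those models the local concentrations are postulated or obtained by a formal rapid-equilibrium argument. We know of no earlier derivation from three-dimensional diffusion for general arrangements, and of no necessary and sufficient condition on the arrangement for the validity of \eqref{mf}.

We prove three results for $\delta$-uniform arrangements.
\begin{itemize}
\item Assume \eqref{open} and $v_0>u_0$ on $\Upsilon$. Then the error of the mean-field model is comparable to $\beta$, up to $O(\delta\log(e+1/\delta))$, uniformly in $N$, $a$ and the positions (Theorem \ref{thmA}).
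\item Assume \eqref{open} and that $\gamma$ is bounded. Then an explicit local-control model has error $O((\delta\log^2N)^\sigma)$ for some $\sigma>0$, with no restriction on clustering. If the $U_i$ are bounded, the error is $O(\delta\log N)$ (Theorem \ref{thmB}).
\item Assume \eqref{open}, that $\gamma$ is bounded and that $\delta\log^2N\to0$. Then a subsequence converges to an interface problem with a deterministic, local and causal law (Theorem \ref{thmC}). For RyR channels started in $O_1$, with bounded $U_i$ and $\liminf\beta>0$, this law depends on ER calcium, although no rate in \eqref{ryr} does (Theorem \ref{thmD}).
\end{itemize}
The main obstacle to the second result is that a tight cluster has a large potential, so the direct bound for the influence of one channel on the others diverges. We show that the channels which happen never to close screen this influence, and that the screened influence has exponential moments.

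Section \ref{lemmas} contains the potential estimates and the screening lemma. Section \ref{eub} constructs the solutions and bounds them independently of the permeability. Section \ref{avg} separates the macroscopic field from the fields near the channels. The two models are analyzed in Sections \ref{secA} and \ref{secB}. Examples follow in Section \ref{ex}, and Section \ref{con} concludes.

\section{Lemmas}\label{lemmas}

From now on the arrangement is $\delta$-uniform. Positive constants $c,C$ may depend on the domains, $T$, $M_0$, the coefficients and the channel data. They never depend on $N$, $a$, $\delta$ or the positions. We write
\begin{gather*}
\omega(r)=r\log(e+1/r),\qquad \od=\omega(\delta),\qquad \alpha=D_c^{-1}+D_e^{-1},\\
\cS\varphi(x)=\frac1{2\pi}\int_\Upsilon\frac{\varphi(y)}{|x-y|}\,dy,\qquad \cT F(t)=\int_0^t\frac{F(\tau)}{\sqrt{t-\tau}}\,d\tau .
\end{gather*}
The function $\omega$ is increasing and concave, hence subadditive. The norm $\|\cdot\|_*$ is the sum of the $L^1$ norms over a domain and over its boundary, summed over components.

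We have $|\Upsilon\cap B(x,r)|\le Cr^2$ and $|B_i|\ge ca^2$. Consequently $h\le C\delta$, and
\begin{equation}\label{count}
h^2\#\{l:|x_l-x|\le r\}\le Cr^2\quad(r\ge\delta),\qquad \cS\mu_l(x)\le\frac{Ch^2}{a+|x-x_l|}.
\end{equation}
If $x\in B_i$, then $x$ may be replaced by $x_i$ on the right of the second inequality.

We use two forms of Gronwall's lemma for bounded nonnegative functions on $[0,T]$, from \cite[Lemma 7.1.1]{Henry} and \cite{Bihari}:
\begin{align}
F\le F_0+C\cT F\quad&\Longrightarrow\quad F\le F_0+C'\cT F_0,\label{gron}\\
F(t)\le\varepsilon+C\int_0^t\omega(F)\quad&\Longrightarrow\quad F\le C'\varepsilon^\sigma\qquad(0\le\varepsilon\le1).\label{osg}
\end{align}
Here $C'$ and $\sigma\in(0,1]$ depend only on $C$ and $T$. Note also that $\cT^2F\le C\cT F$.

Let $\cO$ be $\Omega_c$ or $\Omega_e$, let $D>0$, and let $G$ be the Neumann heat kernel of $D\Delta$ in $\cO$. It is symmetric and satisfies the classical estimate \cite{EI}
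\begin{equation}\label{gauss}
G+\tau^{1/2}|\nabla_xG|+\tau|\partial_\tau G|\le C\tau^{-3/2}e^{-c|x-y|^2/\tau},\qquad 0<\tau\le T,\quad x,y\in\overline\cO .
\end{equation}
The weak solution of $\partial_tz-D\Delta z=F$, $D\partial_nz=j$, $z(0)=0$, with bounded data, is
\begin{gather*}
z(t,x)=\int_0^t\!\!\int_\cO G(\tau,x,y)F(t-\tau,y)\,dy\,d\tau+\cG j(t,x),\\
\cG j(t,x)=\int_0^t\!\!\int_{\partial\cO}G(\tau,x,y)j(t-\tau,y)\,dy\,d\tau .
\end{gather*}
We write $\cG_c$ and $\cG_e$ for the cases $(\Omega_c,D_c)$ and $(\Omega_e,D_e)$. Functions on $\Upsilon$ are extended by zero to $\partial\Omega$.

\begin{lemma}\label{heat}
(i) We have $\|z\|_\infty\le C\cT(\|F\|_\infty+\|j\|_\infty)$ and $\|z\|_*\le C\cT(\|F\|_{L^1}+\|j\|_{L^1})$, where the norms are spatial. If $|F|,|j|\le1$, then
\[
|z(t,x)-z(t',x')|\le C\omega(|x-x'|+|t-t'|^{1/2}).
\]
(ii) For $j$ on $\Upsilon$ we have $|\cG j|\le C\cS(\sup_t|j|)$. There is a constant $\Lambda\ge2$ with the following property. If $y_0\in\Upsilon$ and each $j(t,\cdot)$ has integral zero and is supported in $B(y_0,3\delta)$, then
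\[
|\cG j(t,x)|\le C\delta|x-y_0|^{-2}\sup_t\|j(t)\|_{L^1}\qquad\text{for }|x-y_0|>\Lambda\delta .
\]
(iii) If $\varphi\in L^\infty(\Upsilon)$ is independent of time, then
\[
|\cG\varphi(T,x)-D^{-1}\cS\varphi(x)|\le C\int_\Upsilon\log\big(e+|x-y|^{-1}\big)|\varphi(y)|\,dy .
\]
\end{lemma}

\begin{proof}
The integrals of $G(\tau,x,\cdot)$ over $\cO$ and $\partial\cO$ are at most $C\tau^{-1/2}$. This gives the first two bounds. Let $d=|x-y|+\tau^{1/2}$. Then $G$, $|\nabla G|$ and $|\partial_\tau G|$ are bounded by $Cd^{-3}$, $Cd^{-4}$ and $Cd^{-5}$. The set $\{d\le R\}$ has measure at most $CR^4$, both in $(0,T)\times\cO$ and in $(0,T)\times\partial\cO$. Any two points of $\overline\cO$ are joined in $\overline\cO$ by a path of length comparable to their distance. Put $r=|x-x'|+|t-t'|^{1/2}$. The region $d\le Cr$ contributes at most $Cr$ to the increment of $z$. The rest contributes at most $C\int_{d>Cr}(rd^{-4}+r^2d^{-5})\le C\omega(r)$. This proves (i).

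Part (ii) follows from $\int_0^TG\,d\tau\le C|x-y|^{-1}$ and $\int_0^T|\nabla_yG|\,d\tau\le C|x-y|^{-2}$. For the second assertion we subtract $G(\tau,x,y_0)$ from the kernel and use \eqref{gauss} along paths from $y_0$.

For (iii), the function $Z=D^{-1}\cS\varphi$ is harmonic in $\cO$. The jump relation gives $D\partial_nZ=\varphi+\varphi_1$ on $\partial\cO$. Here $|\varphi_1|\le C\cS|\varphi|$, because $|(x-y)\cdot n(x)|\le C|x-y|^2$ on $\partial\cO$. Viewing $Z$ as a stationary solution of the heat equation, we get
\[
Z(x)=\int_\cO G(T,x,y)Z(y)\,dy+\cG\varphi(T,x)+\cG\varphi_1(T,x).
\]
The first term is at most $C\|\varphi\|_{L^1}$. The last is bounded by means of $\int_{\partial\cO}|x-y'|^{-1}|y'-y|^{-1}dy'\le C\log(e+|x-y|^{-1})$.
\end{proof}

The next lemma describes the stationary field around open channels.

\begin{lemma}\label{static}
For $k,\varphi\in L^\infty(\Upsilon)$ with $k\ge0$, the equation $Z=\alpha\cS(\varphi-kZ)$ has a unique bounded solution $Z=R_k\varphi$, which is continuous. The operator $R_k$ is symmetric, and
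\[
0\le R_k\varphi\le R_{k'}\varphi\le\alpha\cS\varphi\qquad\text{if }\varphi\ge0,\ k\ge k'\ge0 .
\]
The function $W_k=R_kk$ satisfies $0\le W_k\le1-e^{-\alpha\cS k}$. With $\mathcal C(k)=\int_\Upsilon k(1-W_k)$, we have for all $k,k'\ge0$
\begin{equation}\label{diff}
\begin{aligned}
W_k-W_{k'}&=R_k\big[(k-k')(1-W_{k'})\big],\\
\mathcal C(k)-\mathcal C(k')&=\int_\Upsilon(k-k')(1-W_k)(1-W_{k'}).
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
Single layer potentials of bounded densities are continuous and lie in $\dot H^1(\mathbb{R}^3)$. In that space the equation reads
\[
\int_{\mathbb{R}^3}\nabla Z\cdot\nabla\psi+2\alpha\int_\Upsilon kZ\psi=2\alpha\int_\Upsilon\varphi\psi\qquad\text{for all }\psi\in\dot H^1(\mathbb{R}^3).
\]
The Lax--Milgram theorem gives existence, uniqueness and symmetry. If $\varphi\ge0$, testing with $Z^-$ gives $Z\ge0$, and then $Z\le\alpha\cS\varphi$. By linearity all solutions are bounded. Uniqueness gives the resolvent identity $R_{k'}=R_k+R_k(k-k')R_{k'}$, and monotonicity follows.

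By the chain rule, $W^*=1-e^{-\alpha\cS k}$ satisfies $-\Delta W^*\ge2\alpha k(1-W^*)\,dS$ weakly, where $dS$ is area on $\Upsilon$. Testing with $(W_k-W^*)^+$ gives $W_k\le W^*$. Finally, $k'(1-W_{k'})=k-(k-k')(1-W_{k'})-kW_{k'}$. This gives the first identity in \eqref{diff}. Multiplying it by $k$, integrating and using symmetry gives the second.
\end{proof}

We now show that a random subset of open channels screens the whole population.

\begin{lemma}\label{screen}
Let $\gamma\le\gamma_*$, $\kappa>0$ and $I\subset\{1,\dots,N\}$. Let $\xi_l\in\{0,1\}$, $l\in I$, be independent with $\PP(\xi_l=1)=p>0$. Put
\[
\mu_I=\sum_{l\in I}\mu_l,\qquad k^0=\kappa\sum_{l\in I}\xi_l\mu_l,\qquad \Psi=R_{k^0}\mu_I .
\]
Then $\E e^{c\Psi(x)}\le C$ for every $x\in\Upsilon$. Moreover, let $H>0$ be a constant and let $F$ be any random variable with $0\le F\le H$, possibly dependent on the $\xi_l$. Then
\begin{equation}\label{young}
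\E[(1+\Psi(x))F]\le CH\,\omega(\E F/H).
\end{equation}
The constants depend only on $\Upsilon$, $\alpha$, $\kappa$, $p$ and $\gamma_*$.
\end{lemma}

\begin{proof}
Let $\nu=\kappa\mu_I$. By Lemma \ref{static}, $R_\nu$ has a nonnegative kernel and $R_\nu\nu\le1$. Consider the Markov chain that moves from a point $x$ to a point of $dy$ carrying the label $l\in I$ with probability $R_\nu(x,dy)\kappa\mu_l(y)$. With the remaining probability it dies. For $0\le k\le\nu$ and $\varphi\ge0$, iteration of the resolvent identity gives
\begin{equation}\label{series}
R_k\varphi=\sum_{n\ge0}\big(R_\nu(\nu-k)\big)^nR_\nu\varphi ,
\end{equation}
where $\nu-k$ acts by multiplication. To justify this, note that the remainders are nonnegative. The case $k=0$, $\varphi=\nu$ then shows that the chain has finite expected lifetime. The $n$th remainder is at most $\|R_k\varphi\|_\infty$ times the probability of surviving $n$ steps, so it tends to zero.

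Take first $k=0$ and $\varphi=\kappa\mu_l$ in \eqref{series}. From any starting point, the expected number of visits to the label $l$ is $\alpha\kappa\cS\mu_l\le C\gamma_*$. By the Markov property, this number also has second moment at most $C$.

Take next $k=k^0$ and $\varphi=\nu$. Call $l$ a trap if $\xi_l=1$, and stop the chain on its first visit to a trap. Then $\kappa\Psi(x)$ is the expected number of steps of the stopped chain from $x$, given $\xi$. Run $n$ independent copies from $x$, one after another, with the same traps. If $A_j$ is the number of steps of copy $j$, then
\[
\E(\kappa\Psi(x))^n=\E[A_1\cdots A_n].
\]

Reveal $\xi_l$ only when the label $l$ is first visited. Let $\mathcal F_j$ be the information obtained from the first $j$ stopped copies, and let $\ell_j$ be the number of labels revealed by them, with $\ell_0=0$. Each new label is a trap with probability $p$, independently of the past. Hence
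\begin{equation}\label{geom}
\PP(\ell_j-\ell_{j-1}\ge m\mid\mathcal F_{j-1})\le(1-p)^{m-1}.
\end{equation}
We split $A_j$ into the visits to each of the $\ell_{j-1}$ old labels and the visits to the first, second, and later new labels. We apply the strong Markov property at each first visit to a new label. Minkowski's inequality then gives
\[
\E[A_j^2\mid\mathcal F_{j-1}]^{1/2}\le C\ell_{j-1}+C\sum_{m\ge1}(1-p)^{(m-1)/2}\le C(1+\ell_{j-1}).
\]
By successive conditioning, $\E\prod_{j\le n}A_j^2(1+\ell_{j-1})^{-2}\le C^n$. By \eqref{geom}, $\E e^{c\ell_n}\le C^n$, so $\E(1+\ell_n)^{2n}\le C^n(2n)!$. The Cauchy--Schwarz inequality yields
\[
\E[A_1\cdots A_n]\le C^n\sqrt{(2n)!}\le(2C)^nn!,
\]
which proves the exponential bound.

For $\lambda>0$ we have $(1+\Psi)F\le(1+\lambda)F+H\Psi\one_{\{\Psi>\lambda\}}$. The last term has expectation at most $CHe^{-c\lambda}$. The choice $\lambda=c^{-1}\log(e+H/\E F)$ gives \eqref{young}.
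\end{proof}

\section{Existence, Uniqueness and Boundedness}\label{eub}

The permeability in \eqref{res} is not bounded uniformly in $N$ and $a$. The bound in \cite[Theorem 3.1]{GQ} depends on the size of the permeability, so we need a different one. A solution of \eqref{pde} will mean a nonnegative weak solution that is continuous on the closed space-time cylinders.

\begin{theorem}\label{bounds}
For each bounded measurable $k\ge0$, problem \eqref{pde} has a unique solution $w^k$. It satisfies $0\le b\le b^0$ and $0\le u,v\le M$, where $M$ does not depend on $k$. If $k,k'\le\kappa^*$, then $w^k$ has the modulus of continuity in Lemma \ref{heat}(i), and
\begin{equation}\label{lipk}
\|w^k(t)-w^{k'}(t)\|_\infty\le C\|k-k'\|_{L^\infty((0,t)\times\Upsilon)} .
\end{equation}
\end{theorem}

\begin{proof}
Choose $\psi\ge0$ continuous on $\overline\Omega$, smooth on $\overline\Omega_c$ and on $\overline\Omega_e$, and equal to $1-\operatorname{dist}(x,\partial\Omega_c)$ near $\partial\Omega_c$. Its outer normal derivative is $1$ on $\partial\Omega$ and on both sides of $\Upsilon$. Put $\Phi=A(1+\psi)+A't$. We take $A\ge\max(M_0,C_3^cc_o/D_c)$, and $A'>0$ so large that $\partial_t\Phi-D\Delta\Phi\ge K_b^-b^0$ in both subdomains for $D=D_c,D_e$. Let $M=\max\Phi$.

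In $f$, $g_c$ and the pump term of $g$, replace $u$ and $b$ by their projections onto $[0,M]$ and $[0,b^0]$. All terms are now globally Lipschitz. As in \cite{GQ}, Picard iteration with Lemma \ref{heat}(i) gives a continuous weak solution.

The modified $f$ is nonnegative where $b\le0$ and nonpositive where $b\ge b^0$. Hence $0\le b\le b^0$. Next, test the equations for $u-\Phi$ and $v-\Phi$ with their positive parts and add. The channel and leak terms on $\Upsilon$ contribute
\[
-\int_\Upsilon(k+C_3^e)(u-v)\big((u-\Phi)^+-(v-\Phi)^+\big)\le0,
\]
since $\Phi$ has the same trace from both sides. The pump on $\Upsilon$ is bounded by $C_2^e/\inf\phi_m$, independently of $M$. We therefore also require $D_eA\ge C_2^e/\inf\phi_m$ in the choice of $A$. All remaining contributions are then nonpositive, and $u,v\le\Phi$.

Testing with the negative parts gives $u,v\ge0$ in the same way. Indeed, the pump flux into $\Omega_e$ is nonnegative, and where $u\le0$ this flux vanishes and $f,g_c\ge0$. So the projections are inactive. Uniqueness and \eqref{lipk} follow from Lemma \ref{heat}(i) and \eqref{gron}. The modulus of continuity follows by applying Lemma \ref{heat}(i) to $w^k-w_0$.
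\end{proof}

\begin{theorem}\label{wp}
Let $w\mapsto k[w]$ assign a measurable function with values in $[0,\kappa^*]$ to each continuous $w$ obeying the bounds of Theorem \ref{bounds}. Suppose that, for some constant $C'$,
\[
\|k[w](t)-k[w'](t)\|_\infty\le C'\int_0^t\|w-w'\|_\infty .
\]
Then \eqref{pde} with $k=k[w]$ has a unique solution. This applies to the mean-field model. For that model the flux $k(v-u)$ has modulus of continuity $C\omega$ in $x$.
\end{theorem}

\begin{proof}
By \eqref{lipk}, a sufficiently high iterate of $w\mapsto w^{k[w]}$ is a contraction. In \eqref{mf}, $q$ remains a probability vector, and Gronwall's lemma gives $|q-q'|(t)\le C\int_0^t|u-u'|$. This is the required hypothesis. Applied at two points of $\Upsilon$, it also gives the last assertion.
\end{proof}

To construct the resolved model, let $r^*>0$ bound all rates on $[0,M]$. The \emph{clock} of channel $i$ consists of independent Poisson point processes of unit intensity on $(0,T]\times[0,r^*]$, one for each pair $s\ne s'$. At a point $(t,y)$ of the process $(s,s')$, the channel moves to $s'$ if it is in state $s$ and $y\le r_{ss'}(z_i(t))$. There are finitely many points, so Theorem \ref{bounds} determines $(w,X)$ step by step.

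We use the standard coupling from the theory of propagation of chaos \cite{Sznitman}. Suppose $Y_i$ has the same initial state and clock as $X_i$, but uses another predictable reading $\bar z_i\in[0,M]$. The two can first separate only at a point lying between their thresholds. Therefore
\begin{equation}\label{couple}
\sm(t):=h^2\sum_i\PP(X_i\not\equiv Y_i\text{ on }[0,t])\le C\int_0^t\E\sum_ih^2|z_i-\bar z_i|\,d\tau .
\end{equation}

\section{Averaged Fluxes and the Error Estimates}\label{avg}

Let $(w,X)$ solve the resolved model. We spread the flux of each channel over its cell:
\[
J_i=\kappa_{X_i}\mu_i(v-u),\qquad \hat J_i=h^{-2}\Big(\int_\Upsilon J_i\Big)\one_{V_i},\qquad J=\sum_iJ_i,\qquad \hat J=\sum_i\hat J_i .
\]
Theorem \ref{bounds} gives $|J_i|\le C\mu_i$ and $|\hat J|\le C$. Define
\[
\zeta_c=\cG_c(J-\hat J),\qquad \zeta_e=\cG_e(J-\hat J),\qquad \hat w=(\hat u,b,\hat v)=(u-\zeta_c,\ b,\ v+\zeta_e).
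\]

\begin{lemma}\label{split}
The following hold for every realization. The function $\hat w$ has modulus of continuity $C\omega$ in $x$, and $|\hat w(t)-w_0|\le C\sqrt t$. For $(\zeta,\cG)=(\zeta_c,\cG_c)$ or $(\zeta_e,\cG_e)$ we have $\|\zeta(t)\|_*\le C\od$, and on $B_i$
\begin{equation}\label{near}
\Big|\zeta-\sum_{|x_l-x_i|\le\delta}\cG J_l\Big|\le C\od,\qquad |\zeta|\le C\big(\min(1,U_i)+\od\big).
\end{equation}
\end{lemma}

\begin{proof}
The components of $\hat w-w_0$ solve Neumann problems with data bounded by $C$. Lemma \ref{heat}(i) gives the assertions about $\hat w$. It also follows that $|\zeta|\le C$.

Fix $x$. By Lemma \ref{heat}(ii), the sites with $|x-x_l|>\Lambda\delta$ contribute to $\zeta(t,x)$ at most
\[
C\sum_{|x-x_l|>\Lambda\delta}\frac{h^2\delta}{|x-x_l|^2}\le C\int_\Upsilon\frac{\delta\,dy}{(\delta+|x-y|)^2}\le C\od .
\]
The remaining $\hat J_l$ have a bounded sum supported in $B(x,(\Lambda+1)\delta)$. They contribute at most $C\delta$. Thus
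\[
\zeta(t,x)=\sum_{|x-x_l|\le\Lambda\delta}\cG J_l(t,x)+O(\od),\qquad |\cG J_l(t,x)|\le\frac{Ch^2}{a+|x-x_l|}.
\]
Each term of the sum, restricted to $|x-x_l|\le\Lambda\delta$, has norm $\|\cdot\|_*$ at most $Ch^2\delta$. This bounds $\|\zeta\|_*$. For $x\in B_i$, the terms with $|x_l-x_i|>\delta$ add up to at most $C\delta$ by \eqref{count}. This proves \eqref{near}.
\end{proof}

A \emph{grouping} is a partition of $\{1,\dots,N\}$ into groups $I$ such that $|x_i-x_l|\le\delta$ for $i,l\in I$. We put $V_I=\bigcup_{i\in I}V_i$, $\mu_I=\sum_{i\in I}\mu_i$ and $J_I=\sum_{i\in I}J_i$, and we fix one site $x_I$ of each group. Note that $V_I\subset B(x_I,2\delta)$ and $\int\mu_I=|V_I|\le C\delta^2$.

Let $\bar w=w^{\bar k}$ for a deterministic $\bar k$ with $0\le\bar k\le\kappa^*$. Write
\begin{gather*}
\bar d=\bar v-\bar u,\qquad \bar J=\bar k\bar d,\qquad \se(t)=\E\|\hat w(t)-\bar w(t)\|_*,\\
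\eta_I=\od+\frac1{|V_I|}\int_{V_I}|\hat w-\bar w| .
\end{gather*}
Then $\eta_I\le C$. The moduli of continuity of $\hat w$ and $\bar w$, together with Lemma \ref{split}, give
\begin{equation}\label{eta}
\begin{gathered}
|\hat w-\bar w(t,x_I)|\le C\eta_I\quad\text{on }B_i,\ i\in I,\\
\E\sum_I|V_I|\eta_I+\E\|w-\bar w\|_*\le C(\od+\se).
\end{gathered}
\end{equation}

\begin{lemma}\label{macro}
Let $F_I(t)$ be processes that are independent for different $I$. Suppose that $|F_I|\le C$ and that $|\E F_I(t)-\bar J(t,x)|\le C\od$ for $x\in V_I$. Then
\[
\se\le C\od+C\cT\sff,\qquad\text{where}\quad \sff(t)=\E\sum_I\Big|\int_\Upsilon J_I-|V_I|F_I\Big| .
\]
\end{lemma}

\begin{proof}
The components of $\hat w-\bar w$ are potentials of $\pm(\hat J-\bar J)$ and of the differences of $f$, $g$ and $g_c$ at $w$ and $\bar w$. By Lemma \ref{heat}(i) and \eqref{eta}, these last differences contribute at most $C\od+C\cT\se$. Let $j_I=|V_I|^{-1}\int J_I$. On $V_I$ we write
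\[
\hat J-\bar J=(\hat J-j_I)+(j_I-F_I)+(F_I-\E F_I)+(\E F_I-\bar J).
\]
The first part is bounded and has integral zero on each $V_I$. Its potential is $O(\od)$, by the far and near estimates in the proof of Lemma \ref{split}. The second part contributes at most $C\cT\sff$, and the fourth at most $C\od$.

At a point $(t,x)$, the potential of the third part is a sum of independent centered variables bounded by $C\cS\one_{V_I}(x)$. For every $y\in V_I$ we have $\cS\one_{V_I}(x)\le C\delta^2/(\delta+|x-y|)$. The variance is therefore at most
\[
C\int_\Upsilon\frac{\delta^2\,dy}{|x-y|(\delta+|x-y|)}\le C\od^2 .
\]
Hence $\se\le C\od+C\cT\sff+C\cT\se$, and \eqref{gron} completes the proof.
\end{proof}

The last lemma of this section says that the field of a group follows its flux almost instantaneously.

\begin{lemma}\label{quasi}
For any grouping, and for $(\cG,D)=(\cG_c,D_c)$ or $(\cG_e,D_e)$,
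\[
\E\sum_I\int_0^T\!\!\int_\Upsilon\big|\cG J_I-D^{-1}\cS J_I\big|\,\mu_I\le C\delta^2\log(e+1/a).
\]
\end{lemma}

\begin{proof}
Extend $J_I$ by zero to negative times. We first show that
\begin{equation}\label{timereg}
\E\sum_I\int_0^T\|J_I(t)-J_I(t-\tau)\|_{L^1}\,dt\le C\sqrt\tau,\qquad 0<\tau\le T .
\end{equation}
Let $n_\tau(t)=h^2\#\{i:X_i(t)\ne X_i(t-\tau)\}$ for $t\ge\tau$. Then $\E n_\tau\le C\tau$. Put $\tilde w=(\tilde u,\tilde b,\tilde v)=w(t)-w(t-\tau)$. The function $w-w_0$ is bounded, and its sources are bounded in $L^1$ at each time. Testing its equations with itself gives $\|\tilde w(\tau)\|_{L^2}^2\le C\tau$.

The channel flux in the equations for $\tilde w$ is
\[
k(t)(\tilde v-\tilde u)+\big(k(t)-k(t-\tau)\big)(v-u)(t-\tau).
\]
We test these equations with $\tilde w$, which is bounded. The pump and leak terms are absorbed by the trace inequality $\|z\|^2_{L^2(\partial\cO)}\le\varepsilon\|\nabla z\|_{L^2}^2+C_\varepsilon\|z\|_{L^2}^2$. We obtain
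\[
\frac12\frac{d}{dt}\|\tilde w\|_{L^2}^2+\int_\Upsilon k(\tilde v-\tilde u)^2\le C\|\tilde w\|_{L^2}^2+Cn_\tau .
\]
Thus $\E\int_\tau^T\!\int_\Upsilon k(\tilde v-\tilde u)^2\le C\tau$. For $t\ge\tau$, the sum over $I$ in \eqref{timereg} is at most $Cn_\tau+\int_\Upsilon k|\tilde v-\tilde u|$. For $t<\tau$ it is at most $C$. Since $\int_\Upsilon k\le C$, the Cauchy--Schwarz inequality gives \eqref{timereg}.

Now write
\begin{align*}
\cG J_I(t,x)={}&\int_0^T\!\!\int_\Upsilon G(\tau,x,y)\big(J_I(t-\tau,y)-J_I(t,y)\big)\,dy\,d\tau\\
&+\int_0^T\!\!\int_\Upsilon G(\tau,x,y)J_I(t,y)\,dy\,d\tau .
\end{align*}
We have $\int\mu_I\le C\delta^2$ and $\mu_I\le C\delta^2/a^2$. By \eqref{gauss},
\[
\int_\Upsilon G(\tau,x,y)\mu_I(x)\,dx\le C\delta^2\min(\tau^{-3/2},a^{-2}\tau^{-1/2}).
\]
By \eqref{timereg}, the first term contributes at most $C\delta^2\int_0^T\min(\tau^{-1},a^{-2})\,d\tau$, which has the required size. To the second term we apply Lemma \ref{heat}(iii), together with $\sum_I\|J_I\|_{L^1}\le C$ and
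\[
\int_\Upsilon\log(e+|x-y|^{-1})\mu_I(x)\,dx\le C\delta^2\log(e+1/a).\qedhere
\]
\end{proof}

\section{Error Estimate for the Mean-Field Model}\label{secA}

\begin{theorem}\label{thmA}
Let the arrangement be $\delta$-uniform, and let $\bar w$ solve the mean-field model. Then
\[
\cE(\bar w)\le C(\beta+\od).
\]
If \eqref{open} holds and $v_0>u_0$ on $\Upsilon$, then also
\[
\cE(\bar w)\ge c\beta-C\od,
\]
with constants that depend in addition on $\min_\Upsilon(v_0-u_0)$. Under these two assumptions, along any sequence of arrangements with $\delta\to0$, we have $\cE(\bar w)\to0$ if and only if $\beta\to0$.
\end{theorem}

\begin{proof}
Put $\beta'=\beta+\od$.

\emph{Step 1: the upper bound.} Let each site form its own group. Let $Y_i$ be coupled to $X_i$, with the deterministic reading $\bar z_i=\bar u(t,x_i)$. The $Y_i$ are independent, and $Y_i(t)$ has law $q(t,x_i)$. By Theorem \ref{wp}, the processes $F_i=\kappa_{Y_i}\bar d(t,x_i)$ satisfy the hypotheses of Lemma \ref{macro}. By \eqref{near} and \eqref{eta},
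\[
|u-\bar u(t,x_i)|+|v-\bar v(t,x_i)|\le C\big(\min(1,U_i)+\eta_i\big)\quad\text{on }B_i .
\]
Hence $\sff\le C(\beta'+\se+\sm)$, and \eqref{couple} gives $\sm(t)\le C\int_0^t(\beta'+\se)$. Lemma \ref{macro} and \eqref{gron} yield
\begin{equation}\label{short}
\se(t)+\sm(t)\le C(\od+\beta'\sqrt t).
\end{equation}
With \eqref{eta}, this proves the upper bound.

For the lower bound we show that crowding costs energy, and that this energy appears as a deficit of released calcium. Let $k$ be given by \eqref{res}. On $\Upsilon$ put $d_0=v_0-u_0$, $\hat d=\hat v-\hat u$ and $\zeta=\zeta_c+\zeta_e$, so that $J=k(\hat d-\zeta)$. We have $|\hat d-d_0|\le C\sqrt t$. Choose $t_0\le T$ such that $\hat d\ge c$ on $[0,t_0]$. For $t\le t_0$, write $\iint$ for $\int_0^t\!\int_\Upsilon$ and define
\[
Q=D_c\int_0^t\|\nabla\zeta_c\|_{L^2}^2+\iint k\zeta^2,\qquad \Theta=\od+\beta't^{3/2}.
\]

\emph{Step 2: the error controls $Q$.} Test the equations for $\zeta_c$ and $\zeta_e$ with these functions and add. Since $\hat J$ is bounded and $\int_\Upsilon|\zeta|\le C\od$, we get $Q\le\iint k\hat d\zeta+C\od$. By \eqref{near}, $\int_\Upsilon k|\zeta|\le C\beta'$. We may therefore replace $\hat d$ by $d_0$ at the cost of $C\Theta$:
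\begin{equation}\label{Q1}
Q\le\iint k\zeta\,d_0+C\Theta=\iint(k\hat d-J)\,d_0+C\Theta .
\end{equation}
In $\int_\Upsilon k\hat d\,d_0$, replace $X_i$ by $Y_i$, and replace $\hat d\,d_0$ on $B_i$ by $(\bar d\,d_0)(t,x_i)$. The expectation of the result is $h^2\sum_i(\bar Jd_0)(t,x_i)=\int_\Upsilon\bar Jd_0+O(\od)$. The replacements cost at most $C(\od+\se+\sm)$ in expectation. By \eqref{short},
\begin{equation}\label{Q2}
\E\iint k\hat d\,d_0\le\iint\bar Jd_0+C\Theta .
\end{equation}
Choose $\chi\in C^2(\overline\Omega_e)$ with $\chi=d_0$ and $\partial_n\chi=0$ on $\Upsilon$. Testing the equation for $v-\bar v$ with $\chi$ gives
\[
\iint(\bar J-J)\,d_0\le C\|w(t)-\bar w(t)\|_{L^1}+C\int_0^t\|w-\bar w\|_* .
\]
The last integral has expectation at most $C\Theta$. Together with \eqref{Q1} and \eqref{Q2}, this shows
\begin{equation}\label{Q3}
\E Q\le C\,\E\|w(t)-\bar w(t)\|_{L^1}+C\Theta .
\end{equation}

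\emph{Step 3: $Q$ controls the crowding index.} Let $\mu=\sum_i\mu_i$ and
\[
\Pi(x)=\frac1{4\pi}\int_\Upsilon\frac{e^{-|x-y|/\delta}}{|x-y|}\mu(y)\,dy,\qquad \varphi=\min(1,\Pi).
\]
By Fubini's theorem, $\int_\Omega\varphi+\int_\Upsilon\varphi\le C\delta$. On $B_i$ we have $cU_i\le\Pi\le C(U_i+\delta)$. The lower bound holds because $|x-y|\le2a+|x_i-x_l|$ for $x\in B_i$ and $y\in B_l$. The upper bound follows from \eqref{count}, by summing over shells of width $\delta$. Testing $-\Delta\Pi+\delta^{-2}\Pi=\mu\,dS$ with $\varphi$ gives
\[
\int_{\mathbb{R}^3}|\nabla\varphi|^2\le\int_\Upsilon\varphi\mu\le C\beta'.
\]
Also $\int_\Upsilon k\varphi^2\le\kappa^*\int_\Upsilon\varphi\mu\le C\beta'$. Now test the equation for $\zeta_c$ with $\varphi$:
\begin{align*}
\iint k\hat d\varphi&=\int_{\Omega_c}\zeta_c(t)\varphi+D_c\int_0^t\!\!\int_{\Omega_c}\nabla\zeta_c\cdot\nabla\varphi+\iint(k\zeta+\hat J)\varphi\\
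&\le C(t\beta'Q)^{1/2}+C\od .
\end{align*}
With probability at least $c$, a given channel starts in $s_0$ and its clock has no points. So the left side has expectation at least $ct\beta$. By the inequalities of Jensen and Young, $t\beta'\le C\,\E Q+C\od$. With \eqref{Q3} we obtain
\[
t\beta'\le C\,\E\|w(t)-\bar w(t)\|_{L^1}+C\beta't^{3/2}+C\od .
\]
Decrease $t_0$ so that $C\sqrt{t_0}\le1/2$. We absorb the middle term and integrate over $(0,t_0)$.
\end{proof}

\section{Error Estimate for the Local-Control Model}\label{secB}

\subsection{The Model and Its Error}

Given a grouping, let $U_i'$ be the part of the sum $U_i$ that comes from sites outside the group of $i$. The next lemma uses the familiar device of a shifted grid \cite{HM}.

\begin{lemma}\label{group}
Every $\delta$-uniform arrangement has a grouping with
\begin{equation}\label{cross}
\frac1N\sum_iU_i'\le C\delta .
\end{equation}
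\end{lemma}

\begin{proof}
Group the sites by the cubes of a grid of side $\delta/\sqrt3$, shifted uniformly at random. Two sites at distance $r$ are separated with probability at most $3r/\delta$. So the mean of $U_i'$ over shifts is at most $3\delta^{-1}h^2\#\{l:|x_l-x_i|\le\delta\}\le C\delta$. Some shift therefore satisfies \eqref{cross}.
\end{proof}

Fix a grouping that satisfies \eqref{cross}. Let $\vartheta=1/(\alpha D_c)=D_e/(D_c+D_e)$. For a configuration $\mathbf s\in\Sigma^I$ of a group, define
\[
k_{\mathbf s}=\sum_{i\in I}\kappa_{s_i}\mu_i,\qquad \theta_i(\mathbf s)=\frac{\vartheta}{|B_i|}\int_{B_i}W_{k_{\mathbf s}}\in[0,1).
\]
Let $y=(y_c,y_e)$ belong to $\mathcal Y=C([0,T];[0,M]^2)$. Let $Y_I$ be the Markov chain on $\Sigma^I$ with independent initial states of law $q^0$, in which channel $i$ moves from $s$ to $s'$ at rate
\begin{equation}\label{lcrate}
r_{ss'}\big(y_c+\theta_i(Y_I)(y_e-y_c)\big).
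\end{equation}
Its mean conductance per unit area is
\[
\cK_I[y](t)=|V_I|^{-1}\,\E\,\mathcal C(k_{Y_I(t)})\in[0,\kappa^*].
\]
The \emph{local-control model} is \eqref{pde} with
\begin{equation}\label{lc}
k(t,x)=\cK_I[(u,v)(\cdot,x_I)](t)\qquad\text{for }x\in V_I .
\end{equation}
The law of $Y_I$ solves a finite linear ODE system. Thus \eqref{lc} is again a deterministic ODE-flux condition, and Theorem \ref{wp} gives a unique solution. The length $a$ enters only through the stationary coefficients $\theta_i$ and $\mathcal C$.

\begin{theorem}\label{thmB}
Let the arrangement be $\delta$-uniform, and let $\bar w$ solve the local-control model.

(i) If \eqref{open} holds and $\gamma\le\gamma_*$, then $\cE(\bar w)\le C(\delta\log^2N)^\sigma$. Here $C$ and $\sigma>0$ may depend on $\gamma_*$, but not on $N$, $a$, $\delta$ or the positions.

(ii) If $\max_iU_i\le L$, then $\cE(\bar w)\le C\delta\log N$, where $C$ may depend on $L$.
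\end{theorem}

\begin{proof}
In both cases $\gamma$ is bounded, so $1/a\le CN$. Since $\delta\ge ch$, we also have $\od\le C\varepsilon$, where $\varepsilon=\delta\log N$. Write $\bar u_I$ and $\bar d_I$ for the values of $\bar u$ and $\bar d$ at $(t,x_I)$.

Let $Y_I$ be the chain \eqref{lcrate} with input $(\bar u,\bar v)(\cdot,x_I)$, built from the initial states and clocks of the $X_i$, $i\in I$. The inputs are deterministic, so different groups are independent. Lemma \ref{macro} therefore applies with $F_I=|V_I|^{-1}\bar d_I\,\mathcal C(k_{Y_I})$.

\emph{Step 1: reduction to the stationary problem.} Put
\[
\Xi_I=|\zeta_c-D_c^{-1}\cS J_I|+|\zeta_e-D_e^{-1}\cS J_I|,\qquad \sr(t)=\E\sum_I\int_\Upsilon\Xi_I\mu_I .
\]
By \eqref{near}, on $B_i$ with $i\in I$ we have $|\zeta_c-\cG_cJ_I|+|\zeta_e-\cG_eJ_I|\le C(\od+U_i')$. By \eqref{cross}, Lemma \ref{quasi} and \eqref{count},
\begin{equation}\label{rint}
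\int_0^T\sr\le C\varepsilon,\qquad \Xi_I\le C/a\le CN .
\end{equation}
Fix a group and a time. Write $k=k_{X_I}$, $k'=k_{Y_I}$ and $Z=\alpha\cS J_I$. By \eqref{eta}, on the patches of the group,
\[
u=\bar u_I+\vartheta Z+\rho_1,\qquad v-u=\bar d_I-Z+\rho_2,\qquad |\rho_1|+|\rho_2|\le C(\Xi_I+\eta_I).
\]
Since $J_I=k(\bar d_I+\rho_2)-kZ$, Lemma \ref{static} gives $Z=R_k[k(\bar d_I+\rho_2)]$. The symmetry of $R_k$ and \eqref{diff} then give
\begin{align}
\int_\Upsilon J_I-\bar d_I\,\mathcal C(k')&=\int_\Upsilon(1-W_k)\rho,\label{fluxerr}\\
u-\bar u_I-\vartheta\bar d_IW_{k'}&=\rho_1+\vartheta R_k\rho,\label{senserr}
\end{align}
where $\rho=k\rho_2+\bar d_I(k-k')(1-W_{k'})$. This function satisfies
\[
|\rho|\le C\sum_{i\in I}\big(\Xi_I+\eta_I+\one_{\{X_i\ne Y_i\}}\big)\mu_i .
\]

\emph{Step 2: the macroscopic error.} By \eqref{fluxerr}, $\sff\le C(\sr+\od+\se+\sm)$. The function $\sm$ is nondecreasing. Lemma \ref{macro} and \eqref{gron} therefore give
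\begin{equation}\label{em}
\se\le C(\sm+\tilde\sr),\qquad\text{where }\tilde\sr=\od+\cT\sr\ \text{ and }\int_0^T\tilde\sr\le C\varepsilon .
\end{equation}

\emph{Step 3: the readings.} The mean of the left side of \eqref{senserr} over $B_i$ is $z_i-\bar z_i$. By the symmetry and positivity of $R_k$,
\begin{equation}\label{read}
\sum_{i\in I}h^2|z_i-\bar z_i|\le C\sum_{i\in I}\int_\Upsilon(1+R_k\mu_I)\big(\Xi_I+\eta_I+\one_{\{X_i\ne Y_i\}}\big)\mu_i .
\end{equation}
In case (ii), $R_k\mu_I\le\alpha\cS\mu_I\le CL$ on the patches of the group. Then \eqref{couple}, \eqref{rint} and \eqref{em} give $\sm(t)\le C\varepsilon+C\int_0^t\sm$. Hence $\sm\le C\varepsilon$, and (ii) follows from \eqref{em} and \eqref{eta}.

In case (i), let $\xi_l=1$ if channel $l$ starts in $s_0$ and its clock has no points. Otherwise let $\xi_l=0$. These variables are independent, with a fixed success probability $p>0$. At all times $k\ge k^0=\kappa_{s_0}\sum_{l\in I}\xi_l\mu_l$. Hence $R_k\mu_I\le\Psi$, with $\Psi$ as in Lemma \ref{screen}.

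We apply \eqref{young} to \eqref{read}, with $H=CN$ for $\Xi_I$ and with $H=C$ for the other terms. Summing over the groups and using the concavity of $\omega$, we find
\[
\E\sum_ih^2|z_i-\bar z_i|\le CN\omega(\sr/N)+C\omega(\od+\se+\sm).
\]
By Jensen's inequality and $\varepsilon\ge cN^{-1/2}$, the time integrals of $N\omega(\sr/N)$ and of $\omega(\tilde\sr)$ are at most $C\varepsilon\log N$. Thus \eqref{couple} and \eqref{em} give
\[
\sm(t)\le C\varepsilon\log N+C\int_0^t\omega(\sm).
\]
If $C\varepsilon\log N\le1$, then \eqref{osg} gives $\sm\le C(\varepsilon\log N)^\sigma$, and (i) follows from \eqref{em} and \eqref{eta}. Otherwise (i) holds because $\cE(\bar w)\le C$.
\end{proof}

The passage from exponential integrability to a logarithmic Gronwall inequality in Step 3 follows the pattern of Yudovich's uniqueness argument \cite{Yud}.

\subsection{The Limiting Interface Law}

\begin{theorem}\label{thmC}
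Assume \eqref{open}. Consider a sequence of $\delta$-uniform arrangements with $N\to\infty$, $\gamma\le\gamma_*$ and $\delta\log^2N\to0$. There are a subsequence and a function $\cK_x[y](t)\in[0,\kappa^*]$ with the following properties. It is measurable in $x\in\Upsilon$, continuous in $(y,t)\in\mathcal Y\times[0,T]$, and depends on $y$ only through $y|_{[0,t]}$. For every admissible $w_0$, problem \eqref{pde} with
\begin{equation}\label{limit}
k(t,x)=\cK_x[(u,v)(\cdot,x)](t)
\end{equation}
has a unique solution $w^\infty$, and $\cE(w^\infty)\to0$ along the subsequence. Neither the subsequence nor $\cK$ depends on $w_0$.
\end{theorem}

\begin{proof}
By \eqref{diff}, changing the state of one channel changes $\mathcal C(k_{\mathbf s})$ by at most $\kappa^*h^2$. Hence
\begin{equation}\label{K1}
|\cK_I[y](t)-\cK_I[y](t')|\le C|t-t'| .
\end{equation}
Couple the chains with inputs $y$ and $y'$ through the same clocks. Let $\sm_I(t)$ be the expected fraction of channels of $I$ that have separated by time $t$. We estimate the difference of their readings by the first identity in \eqref{diff} and by \eqref{young}, as in Step 3 above. This gives $\sm_I(t)\le C\int_0^t(|y-y'|+\omega(\sm_I))$. Consequently
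\begin{equation}\label{K2}
|\cK_I[y](t)-\cK_I[y'](t)|\le\mathfrak m(t),\qquad \mathfrak m'=C\big(|y-y'|+\omega(\mathfrak m)\big),\quad \mathfrak m(0)=0 .
\end{equation}
By \eqref{osg}, this ODE has a unique solution, and $\mathfrak m(T)\to0$ uniformly as $\|y-y'\|_\infty\to0$.

Put $\cK_x^N=\cK_I$ for $x\in V_I$. Choose a subsequence along which $x\mapsto\cK^N_x[y](t)$ converges weakly-$*$ in $L^\infty(\Upsilon)$ for all $(y,t)$ in a countable dense set. For almost every $x$, the limits lie in $[0,\kappa^*]$ and satisfy \eqref{K1} and \eqref{K2} on that set. They extend by continuity to a function $\cK_x[y](t)$ with the same bounds; on the exceptional null set we put $\cK_x=0$. The weak-$*$ convergence then holds for all $(y,t)$. Causality follows from \eqref{K2}.

Let $w$ and $w'$ solve \eqref{pde} with \eqref{limit}. Let $\mathfrak m$ solve the ODE in \eqref{K2} with $\|w-w'\|_\infty$ in place of $|y-y'|$. By \eqref{lipk}, $\|w-w'\|_\infty\le C\mathfrak m$. So $\mathfrak m'\le C\omega(\mathfrak m)$, and $\mathfrak m=0$. This proves uniqueness.

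The local-control solutions $\bar w^N$ are bounded and equicontinuous by Theorem \ref{bounds}. Let $w^\infty$ be a uniform limit of some of them, and let $y_x=(u^\infty,v^\infty)(\cdot,x)$. By \eqref{K2}, their permeabilities differ from $\cK_x^N[y_x](t)$ by a uniformly vanishing amount. The map $x\mapsto y_x$ is continuous, so it is a uniform limit of measurable maps with finitely many values. Hence the permeabilities converge weakly-$*$ to $\cK_x[y_x](t)$. The heat kernel is integrable on $(0,T)\times\Upsilon$, so we can pass to the limit in the potential representation of $\bar w^N$. Thus $w^\infty$ solves \eqref{pde} with \eqref{limit}. By uniqueness, $\bar w^N\to w^\infty$ uniformly along the whole subsequence. Theorem \ref{thmB}(i) completes the proof.
\end{proof}

One might hope to recover $\cK$ by refitting the constants in \eqref{ryr}, or by adding states. In the following situation no gating system driven by $u$ alone has the input--output relation $\cK$.

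\begin{theorem}\label{thmD}
In the setting of Theorem \ref{thmC}, let the channels follow \eqref{ryr} and start in $O_1$. Assume $\max_iU_i\le L$ and $\liminf\beta>0$. Let $\cK$ be the law constructed above. Take constant inputs $y=(y_c,y_e)$ and $y'=(y_c,y_e')$ with $0<y_c\le y_e'<y_e\le M$. Then, for all sufficiently small $t>0$,
\[
\int_\Upsilon\big(\cK_x[y](t)-\cK_x[y'](t)\big)\,dx\ge ct^2 .
\]
\end{theorem}

\begin{proof}
Constants may depend on $L$, $y$ and $y'$. Couple the chains $Y$ and $Y'$ with these inputs through the same clocks. Let $\theta_i^o$ be the value of $\theta_i$ when the whole group is open. Let $\theta_i^c$ be its value when only channel $i$ is closed. Let $\tilde Y_i$ and $\tilde Y_i'$ be the single-channel chains that use the clock of $i$, with $\theta_i^o$ in open states and $\theta_i^c$ in closed states.

By \eqref{diff}, up to time $t$ the true coefficient $\theta_i$ differs from the corresponding frozen value by at most
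\[
\epsilon_i=C\sum_l\frac{h^2}{a+|x_i-x_l|}.
\]
The sum is over the other members of the group whose clocks have a point before $t$. This variable is independent of the clock of $i$, and $\E\epsilon_i\le Ct$.

The closing rates from $O_1$ are constant. So one of $Y_i(t)$ and $\tilde Y_i(t)$ can be open and the other closed only if the clock of $i$ has at least two points before $t$. One of these points must lie within $C\epsilon_i$ of a frozen threshold. This has probability at most $Ct^3$. The same holds for $Y_i'$ and $\tilde Y_i'$.

In each state, the rates of $C_1\to O_1$ and $O_1\to O_2$ are at least as large for $\tilde Y_i$ as for $\tilde Y_i'$, and the other rates agree. After one clock point, the two chains are therefore equal or form the pair $(O_2,O_1)$. After two points it is still impossible that $\tilde Y_i$ is closed and $\tilde Y_i'$ is open. On the other hand, the first point may produce $(O_2,O_1)$ and the second $(O_2,C_1)$, with no further points. This has probability at least $c\theta_i^ot^2$. We conclude that
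\begin{align*}
\PP(Y_i(t)\text{ open},\ Y_i'(t)\text{ closed})&\ge c\theta_i^ot^2-Ct^3,\\
\PP(Y_i(t)\text{ closed},\ Y_i'(t)\text{ open})&\le Ct^3 .
\end{align*}

By Lemma \ref{static}, $c\le1-W_{k_{\mathbf s}}\le1$ on the patches of the group. Since $W_k=\alpha\cS(k(1-W_k))$, it follows that $\theta_i^o\ge c(U_i-U_i')$. The second identity in \eqref{diff} and \eqref{cross} now give
\[
\sum_I|V_I|\big(\cK_I[y](t)-\cK_I[y'](t)\big)\ge c(\beta-C\delta)t^2-Ct^3 .
\]
We pass to the limit along the subsequence and take $t$ small.
\end{proof}

\section{Examples}\label{ex}

{\bf Example 1.} Take $N_c$ cluster centers and $\delta\asymp N_c^{-1/2}$. Suppose that $\Upsilon$ is divided into $N_c$ cells of equal area, each within distance $\delta/2$ of its center. Place $n=N/N_c$ channels within distance $R$ of each center, where $a\le R\le\delta/2$. Assume that channels of one cluster are at least $cR/\sqrt n$ apart, and that different clusters are at least $c\delta$ apart. Summation over shells gives
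\[
U_i\asymp\frac1{Na}+\frac1{N_cR}.
\]
Under the assumptions of the lower bound in Theorem \ref{thmA}, the mean-field model is valid as $N_c\to\infty$ if and only if both $Na\to\infty$ and $N_cR\to\infty$. If $N_cR$ stays bounded, increasing the number of channels per cluster does not help.

{\bf Example 2.} With the same centers, let the $n$ channels of each cluster share one patch and follow \eqref{ryr}. The clusters can serve as groups. Their coefficients depend only on the open fraction $P$. Every channel of a cluster reads
\[
u+\theta(P)(v-u),
\]
and the conductance per unit area is the expectation of $C_1^eP(1-\theta(P)/\vartheta)$. Here $\theta(P)/\vartheta$ is the mean $\overline W$ of $W_k$ over the patch. Theorem \ref{thmB}(i) requires only that $nN_ca$ be bounded below, in addition to \eqref{open}. It thus covers the case $N_ca\to0$, in which the local potentials diverge.

To indicate the size of the effect, take a flat disc with total open permeability $g_0=\int k$, and put $\lambda=\alpha g_0/a$. The operator $A=\alpha k\cS$ on the disc is symmetric and nonnegative, with norm at most $\lambda/\pi$. The mean of $A1$ is $\lambda'=8\lambda/(3\pi^2)$. Since $W_k=A(1+A)^{-1}1$, the spectral theorem and Jensen's inequality give
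\[
\frac{\lambda'}{1+\lambda/\pi}\le\overline W\le\frac{\lambda'}{1+\lambda'} .
\]
Let $D_c=D_e=220\,\mu\mathrm{m}^2/\mathrm{s}$ and $v-u\approx250\,\mu\mathrm{M}$, as in \cite[Example 4]{GQ}. For illustration take $a=15\,\mathrm{nm}$ and $g_0=10\,\mu\mathrm{m}^3/\mathrm{s}$, a nominal current of about $0.5\,\mathrm{pA}$. Then $0.55<\overline W<0.63$. The patch carries less than half of its nominal flux, and it reads roughly $70$ to $80\,\mu\mathrm{M}$ more than the macroscopic concentration.

\section{Conclusion}\label{con}

For $\delta$-uniform arrangements, and under the two conditions on the initial state in Theorem \ref{thmA}, the modeling error of the ODE-flux condition of \cite{GQ} is comparable to the crowding index \eqref{beta}, up to $O(\delta\log(e+1/\delta))$. This index is computed from the channel positions and radius alone. When it is not small, the diffusion equations can be kept and the gating system replaced by the local-control law \eqref{lc}. Under \eqref{open}, with $Na$ bounded below and $\delta\log^2N\to0$, that law is asymptotically correct for every pattern of clustering.

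All estimates concern a fixed time interval, with fixed gating and buffering rates. They do not cover buffers that act within a channel's own nanodomain. The exponent $\sigma$ in Theorem \ref{thmB}(i) comes from a crude lower bound for the number of open channels, and we do not claim that it is sharp. Whether $\sigma=1$ is possible for all arrangements remains open.

\end{document}
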